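\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}
\newcommand{\I}{\mathbb I}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\id}{\mathrm{id}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Jac}{\operatorname{Jac}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Do We Need Fewer Neurons if They Move?\\
Sharp Width Thresholds for Shallow Networks\\ beyond the Kernel Regime}
\author{Claude}
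\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many neurons a two-layer network needs to reach the minimax rate by early stopped
gradient descent, as a function of its output scale. The scale ranges from the neural tangent kernel
(NTK) parametrization to the mean-field parametrization with a large fixed multiplier, in which the
neurons move by a constant distance. For ReLU networks, uniform inputs on $\Sp^d$ and even regression
functions of sufficiently high Sobolev smoothness $s$, the necessary and sufficient width is of order
$n^{(2s-1)/(2s+d)}$ in the first case and $n^{(2s-3)/(2s+d)}$ in the second, for the same number of
iterations. Feature learning therefore saves a polynomial factor in the width, on a class where the
kernel method is already statistically optimal. The thresholds follow from matching upper and lower
bounds on the finite-width error of the nonlinear network, without logarithmic factors.
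\end{abstract}

{\bf Keywords:} Feature Learning $\bullet$ Neural Tangent Kernel $\bullet$ Early Stopping $\bullet$ Network Width

\section{Introduction}

Most guarantees for trained neural networks come from comparing the network with a limit of infinite
width. Which limit appears depends on the scale of the output \cite{COB19}. With $M$ neurons and a
factor $M^{-1/2}$ in front of their sum, the displacement of each neuron vanishes and training becomes a
kernel method \cite{JGH18}. With a factor $M^{-1}$, the neurons travel a distance of order one and the
limit is nonlinear \cite{MMN18,CB18,YH21}. In both cases the cost of training is governed by the width
at which the finite network becomes as accurate as its limit.

In the kernel regime much is known. Let $r$ be the smoothness of the regression function relative to the
NTK and $b$ the exponent of the effective dimension. The minimax rate $n^{-r/(2r+b)}$ was obtained for
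very wide networks in \cite{NS21}. Nguyen and M\"ucke \cite{NM23}, whose work is our starting point,
showed that gradient descent (GD) attains it after $T_n=n^{1/(2r+b)}$ steps with about $T_n^{2r}$
neurons when $r\ge1/2$. Deep networks of polynomial width are treated in \cite{ZWL26,ZWW26}, and linear
random feature models in \cite{RR17,NM25}. For ridge regression with random features satisfying a
concentration hypothesis, sharp feature counts are given in \cite{DLM24}.

A second result of \cite{NM23} suggests looking further. For $r\ge1/2$, the distance travelled by the
whole parameter vector is bounded up to a logarithm. If it is spread evenly over the neurons, each of them moves by about
$M^{-1/2}$, far less than stability seems to require. One may ask whether the minimax rate survives when
the neurons move by a constant amount, and whether more or fewer neurons are then needed.

The mean-field literature does not answer this. Chizat, Colombo, Colombo and Fern\'andez-Real
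\cite{CCCF26} prove local polynomial convergence for ReLU networks with infinite width, infinite data
and output weights of one sign; they leave the case of two signs open (their Remark 1.8). Glasgow and
Bruna \cite{GB26} assume that the limiting loss decays fast and deduce that the squared finite-width
error is, at best, of order $M^{-1}$ uniformly in time. The dynamical central limit theorem of
\cite{CRBV20} shows that training can damp this error, but takes $M\to\infty$ first. Experiments and
field-theoretic calculations indicate that feature learning lowers the finite-width variance
\cite{ABSP23,BP23}. On the other hand, in the solvable model of \cite{BAP24} it leaves the scaling
exponents unchanged for targets in the reproducing kernel Hilbert space (RKHS) of the NTK.

{\bf Our contribution.}
We study networks $\frac\beta M\sum_m a_m\langle w_m,x\rangle_+^k$ with uniform inputs on $\Sp^d$,
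$d\ge3$, and targets with $r>3/2$. Both layers are trained by plain GD on noisy data. The scale $\beta$
is any number above a fixed constant. Put $\nu=k+\frac{d-1}2$.
\begin{itemize}
\item We identify the finite-width contribution to the squared error after $T$ steps. Up to constants
it is
\[ \min\Big\{1,\frac{\beta^2}{T^{1/\nu}}\Big\}\cdot\frac{T^{b}}{MT}. \]
For the ReLU this is $M^{-1}T^{-1/(d+1)}$ in the NTK parametrization and $M^{-1}T^{-3/(d+1)}$ at fixed
$\beta$. Thus feature learning does change a scaling exponent for targets in the RKHS.
\item We show that GD attains the minimax rate at fixed $\beta$ with sublinear width, while the
directions of the neurons change by a constant amount. We know of no earlier minimax guarantee for
unregularized GD without injected noise in this parametrization.
\item We obtain the necessary and sufficient width for all these scales, see Table \ref{tab}. At fixed
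$\beta$ it is smaller by a power of $n$ than what the NTK parametrization provably requires.
\end{itemize}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|l|l|}
\hline Reference & Scale $\beta$ & Finite-width term & Width $M$ & Lower bound\\ \hline\hline
\cite{NM23} & $\sqrt M$ & $M^{-1}$, up to logs & $T_n^{2r}$, up to logs & no\\ \hline
\cite{GB26} & constant & $M^{-1}$ at best & not treated & no\\ \hline\hline
This work & $\sqrt M$ & $M^{-1}T^{b-1}$ & $T_n^{2r+b-1}$ & yes\\ \hline
This work & constant & $M^{-1}T^{b-1-1/\nu}$ & $T_n^{2r+b-1-1/\nu}$ & yes\\ \hline
\end{tabular}
\caption{\label{tab}Finite-width term in the squared error, and width for the minimax rate after $T_n$
steps. The first two rows concern smooth activations and allow more general input distributions.}
\end{table}

{\bf Organization.}
Section \ref{sec:setup} introduces the model. Section \ref{sec:main} states the results and explains
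the mechanism behind them. Complete proofs are in the appendices.

{\bf Notation.}
We write $\Sp=\Sp^d\subset\R^{d+1}$ and $\mu$ for its uniform probability measure. The Euclidean norm is
$|\cdot|$, and $\bar w=w/|w|$. For scalar or vector valued functions, $\|\cdot\|$ is the $L^2$-norm and
$H^i$ is the Sobolev space of order $i$. For operators, $\|\cdot\|$ is the operator norm. The projection
onto spherical harmonics of degree at most $N$ is $P_N$, and $Q_N=I-P_N$. The symbol $\simeq$ means
equality up to constant factors.

\section{Setup}\label{sec:setup}

\subsection{Two-Layer Networks with an Output Scale}

Let $d\ge3$ and let $(x_j,y_j)_{j\le n}$ be an i.i.d.\ sample from a distribution $\rho$ on
$\Sp\times\R$ with regression function $g_\rho$. Fix an integer $k\ge1$ and let
$\sigma(z)=\max\{z,0\}^k$, with $\sigma'(0)=0$. A neuron $\vartheta=(a,w)\in\R^{d+2}$ has output and
parameter gradient
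\[ \phi(\vartheta)(x)=a\,\sigma(\langle w,x\rangle),\qquad
\nabla\phi(\vartheta)(x)=\big(\sigma(\langle w,x\rangle),\ a\,\sigma'(\langle w,x\rangle)\,x\big). \]
For an even width $M$, a scale $\beta\ge1$ and $\theta=(\theta_m)_{m\le M}\in\Theta=(\R^{d+2})^M$, set
\[ g_\theta=\frac\beta M\sum_{m=1}^M\phi(\theta_m). \]
GD on the empirical risk $\frac1{2n}\sum_j(g_\theta(x_j)-y_j)^2$ with step size $\alpha M/\beta^2$ reads
\begin{equation}\label{eq:GD}
\theta_{t+1,m}=\theta_{t,m}-\frac{\alpha}{\beta n}\sum_{j=1}^n\big(g_{\theta_t}(x_j)-y_j\big)
\nabla\phi(\theta_{t,m})(x_j).
\end{equation}
The choice $\beta=\sqrt M$ gives the parametrization and algorithm of \cite{NM23}, without biases. A
constant $\beta$ gives the usual mean-field parametrization, applied to the labels $y_j/\beta$.

{\bf Initialization.}
We use the symmetric initialization of \cite{NS21,NM23}. Draw $\omega_1,\dots,\omega_{M/2}$ from $\mu$,
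independently of each other and of the data, and put $\theta_{0,m}=(1,\omega_m)$ and
$\theta_{0,m+M/2}=(-1,\omega_m)$. All neurons start in $\I=\{\pm1\}\times\Sp$. Let $\Omega$ be the set of
points within distance $1/2$ of $\I$, and let $\kappa=\sup_{\vartheta\in\Omega,x\in\Sp}|\nabla\phi(\vartheta)(x)|$.
We fix $\alpha\in(0,\kappa^{-2}]$ throughout.

\subsection{Neural Tangent Kernel}

Let $Sf(\omega)=\int\sigma(\langle\omega,x\rangle)f(x)\,d\mu(x)$. This operator multiplies harmonics of
degree $\ell$ by a number $\hat\sigma_\ell$. By \cite[Appendix D]{Bac17}, $\hat\sigma_\ell=0$ for
$\ell=k+2,k+4,\dots$, and for all other degrees
\begin{equation}\label{eq:sigma}
|\hat\sigma_\ell|\simeq(1+\ell)^{-\nu-1},\qquad \nu=k+\tfrac{d-1}2 .
\end{equation}
Let $\cV$ be the closed span of the harmonics with $\hat\sigma_\ell\ne0$. It contains all networks and
all functions of parity $(-1)^{k+1}$. By homogeneity of $\sigma$,
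\begin{equation}\label{eq:A}
Af(\omega):=\int f\,\nabla\phi(1,\omega)\,d\mu=\big(Sf(\omega),\ \nabla_\Sp Sf(\omega)+kSf(\omega)\,\omega\big).
\end{equation}
The integral operator of the NTK is $\cL=A^*A$. Its eigenvalues are
$\lambda_\ell=\hat\sigma_\ell^2(1+k^2+\ell(\ell+d-1))$, which are of order $(1+\ell)^{-2\nu}$ on $\cV$.
The space of harmonics of degree $\ell$ has dimension $d_\ell\simeq(1+\ell)^{d-1}$. Hence
$\tr(\cL(\cL+\lambda)^{-1})\simeq\lambda^{-b}$ for $\lambda\le1$, where $b=d/(2\nu)<1$.

\section{Main Results}\label{sec:main}

\subsection{Assumptions and Main Results}

The following two assumptions are in force for the rest of the paper.

\begin{assumption}[Data Distribution]
The inputs have distribution $\mu$, and $|y|\le C_Y$ almost surely.
\end{assumption}

\begin{assumption}[Source Condition]
$g_\rho=\cL^rh_\rho$ with $\|h_\rho\|\le R$ and $r>3/2$.
\end{assumption}

The source condition says that $g_\rho$ lies in a ball of $\cV\cap H^s$, where $s=2\nu r$. The minimax
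rate in $L^2$ on this class is $n^{-r/(2r+b)}=n^{-s/(2s+d)}$ \cite{CDV07,BM18}.

Constants $c,C,\beta_0$ depend only on $d,k,r,R,C_Y,\alpha$. A subscript $\delta$ indicates further
dependence on $\delta\in(0,1)$. In lower bounds the constants may also depend on $g_\rho$. No constant
depends on $n,M,T$ or $\beta$. Probabilities refer to the data and the initialization.

{\bf The error at finite width.}
For $T\ge1$ define the variance term and the width term
\[ V=V(T)=\frac{T^b}{n},\qquad W=W(T)=\min\Big\{1,\frac{\beta^2}{T^{1/\nu}}\Big\}\frac{T^b}{MT}. \]

\begin{theorem}[Upper Bound]\label{thm:upper}
There are $\beta_0,c_\delta,C_\delta>0$ such that, if $\beta\ge\beta_0$ and
\begin{equation}\label{eq:small}
T^3(V+W)\le c_\delta,
\end{equation}
then with probability at least $1-\delta$
\[ \|g_{\theta_T}-g_\rho\|^2\le C_\delta\big(T^{-2r}+V+W\big). \]
\end{theorem}

The term $W$ cannot be improved for any non-constant target.

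\begin{theorem}[Lower Bound]\label{thm:lower}
Let $g_\rho$ be non-constant. There are $\beta_1\ge\beta_0$ and $c_\delta,c'_\delta>0$ such that, if
$\beta\ge\beta_1$, \eqref{eq:small} holds and $W\ge V$, then with probability at least $1-\delta$
\[ \|g_{\theta_T}-g_\rho\|^2\ge c'_\delta\,W . \]
\end{theorem}

{\bf The number of neurons.}
Balancing the three terms leads to
\[ T_n=\big\lceil n^{\frac1{2r+b}}\big\rceil,\qquad
M_n^*(\beta)=\frac n{T_n}\,\min\Big\{1,\frac{\beta^2}{T_n^{1/\nu}}\Big\}. \]

\begin{corollary}[Width Threshold]\label{cor:width}
\leavevmode
\begin{enumerate}
\item Let $n\ge n_0(\delta)$, $\beta\ge\beta_0$ and $M\ge M_n^*(\beta)$. With probability at least $1-\delta$,
\[ \|g_{\theta_{T_n}}-g_\rho\|\le C_\delta\,n^{-\frac r{2r+b}}. \]
\item Fix $\rho$ such that $g_\rho$ is not a polynomial of degree at most $k$. Consider scales
$\beta_n\ge\beta_1$, deterministic stopping times $1\le t_n=O(T_n)$ and widths $M_n=o(M_n^*(\beta_n))$.
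If $r>r_1:=\frac32\big(1+\frac{2k+1}d\big)$, then
\[ n^{\frac r{2r+b}}\,\|g_{\theta_{t_n}}-g_\rho\|\to\infty\quad\text{in probability.} \]
For $\frac32<r\le r_1$ the same holds provided that $T_n^{2r-3}M_n/M_n^*(\beta_n)\to\infty$.
\end{enumerate}
\end{corollary}

In terms of the Sobolev index, the threshold is of order
\[ n^{\frac{2s-2k+1}{2s+d}}\quad\text{for }\beta=\sqrt M,\qquad\qquad
n^{\frac{2s-2k-1}{2s+d}}\quad\text{for constant }\beta . \]
For widths of intermediate order, the NTK-parametrized network misses the minimax rate. The same
network, with the same initial weights and number of steps, attains it once the output scale is lowered.

{\bf The weights do move.}
For constant $\beta$, the next result shows that the hidden features change by an amount that does not
vanish as $n,M,T\to\infty$.

\begin{theorem}[Displacement of the Weights]\label{thm:move}
Let $g_\rho$ be non-constant, let $\beta\ge\beta_1$ and assume \eqref{eq:small} with $c_\delta$ small
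enough. With probability at least $1-\delta$,
\[ \Big(\frac1M\sum_{m=1}^M|\bar w_{T,m}-w_{0,m}|^2\Big)^{1/2}\ge\frac c\beta
\qquad\text{and}\qquad \max_{t\le T,\,m\le M}|\theta_{t,m}-\theta_{0,m}|\le\frac C\beta . \]
\end{theorem}

{\bf Scope.}
The constant $\beta_0$ grows with $R$, so we do not prove global convergence of mean-field training at
an arbitrary scale. Unlike \cite{NM23}, we need uniform inputs and $r>3/2$. The lower bounds concern
the iteration \eqref{eq:GD}, and Corollary \ref{cor:width} allows it $O(T_n)$ steps. They say nothing
about momentum, layerwise step size schedules or other initializations.

\subsection{Outline of Proof}\label{sec:outline}

{\bf The mechanism.}
In $T$ steps GD resolves frequencies up to $\Lambda=T^{1/(2\nu)}$. The random choice of neurons causes
an error at all frequencies, and training removes the part below $\Lambda$. Consider the ReLU. The two
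neurons of a pair start at the same $\omega_m$ and separate by an angle of order $1/\beta$. If
$\beta\gg\Lambda$, then at resolution $1/\Lambda$ the pair looks like a function with a jump, whose
energy above frequency $\Lambda$ is of order $\Lambda^{-1}$. If $\beta\ll\Lambda$, it looks like two
separate kinks of size $\beta$, with energy $\beta^2\Lambda^{-3}$. Dividing by $M$ gives the two
branches of $W$. The speed of learning is the same in both cases, because it is set by $\nabla\phi$.

{\bf The decomposition.}
At constant $\beta$ the Taylor remainder around $\theta_0$ does not vanish. We expand around the
trajectory with infinite width and infinite data instead. Let $\mu_0$ be the uniform probability measure
on $\I$. Define maps $X_t:\I\to\R^{d+2}$ by $X_0=\id$ and
\begin{equation}\label{eq:MF}
e_t=\beta\int\phi(X_t)\,d\mu_0-g_\rho,\qquad v_t(\vartheta)=\int e_t\,\nabla\phi(\vartheta)\,d\mu,\qquad
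X_{t+1}=X_t-\frac\alpha\beta\,v_t(X_t).
\end{equation}
Let $\theta^\circ_t=(X_t(\theta_{0,m}))_m$, let $J_t$ be the Jacobian of $g_\theta/\beta$ at
$\theta_t^\circ$, and let $\xi_t=g_{\theta_t^\circ}-g_\rho-e_t$ be the Monte Carlo error. For a
corrector $z_t\in\Theta$ we write
\[ g_{\theta_t}-g_\rho=\underbrace{e_t}_{I}+\underbrace{\xi_t+J_tz_t}_{II}
+\underbrace{g_{\theta_t}-g_{\theta_t^\circ}-J_tz_t}_{III}. \]

Term I is $O(t^{-r})$ by Proposition \ref{prop:MF}. As in \cite{CCCF26}, we combine a \L ojasiewicz
inequality with control of high frequencies. We obtain this control by a dyadic argument along the maps
$X_t$, which handles both signs and discrete time.

Term II is the main point. Although $\|\xi_t\|^2$ is of order $1/M$, Proposition \ref{prop:corr} finds
a corrector that reduces it to $W$ and has small total variation in time. For $\beta\le\Lambda$ we
shift the \emph{initial} positions of the neurons so as to cancel the low frequencies of their empirical
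measure, and let $X_t$ transport the shift. The shift solves a Poisson equation, an idea taken from
random matching \cite{CLPS14,AST19}. It is used only in the analysis.

Term III is handled by an energy estimate for $\beta(\theta_t-\theta_t^\circ)-z_t$. As in
\cite{CRBV20,GB26}, non-convexity is harmless because the limiting residuals are summable.

For the lower bound we look at frequencies above $K\Lambda$. There the Monte Carlo error is at least of
order $K^{-k-1/2}\sqrt W$, while training can change it only by $K^{-\nu}\sqrt W$. Since $\nu>k+\frac12$,
it survives for a large constant $K$.

\appendix

\section{Preliminaries}

Put $\Lambda=T^{1/(2\nu)}$, $\eps=\sqrt{V+W}$ and $\varsigma=T^{3/2}\eps$. Condition \eqref{eq:small} says
that $\varsigma$ is small, and we always assume $\varsigma\le1$. We have $T^b=\Lambda^d\le T$ and
\begin{equation}\label{eq:sizes}
V=\frac{\Lambda^d}n,\qquad W=\min\Big\{1,\frac{\beta^2}{\Lambda^2}\Big\}\frac{\Lambda^{1-2k}}M\ge\frac1{MT},
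\qquad M\ge\frac{T^2}{\varsigma^2},\qquad n\ge T^3 .
\end{equation}
By \eqref{eq:sigma} and \eqref{eq:A}, both $A$ and $A^*$ map $H^i$ boundedly into $H^{i+\nu}$ for every
real $i$. Also $\|A\|\le\kappa$.

{\bf Finite width.}
We give $\Theta$ the norm $\|u\|_M^2=\frac1M\sum_m|u_m|^2$ and define $J_\theta:\Theta\to L^2$ by
\[ J_\theta u=\frac1M\sum_m\nabla\phi(\theta_m)\cdot u_m,\qquad
(J_\theta^*f)_m=\int f\,\nabla\phi(\theta_m)\,d\mu . \]
Thus $J_t=J_{\theta_t^\circ}$. Call $\theta$ \emph{admissible} if $|\theta_m-\theta_{0,m}|\le\frac12$ for
all $m$. The admissible set is convex. On it $\|J_\theta\|\le\kappa$, and Lemma \ref{lem:neuron}(a) gives
\begin{equation}\label{eq:taylor}
\|J_\theta-J_{\theta'}\|\le C\|\theta-\theta'\|_M^{1/2},\qquad
\|g_{\theta'}-g_\theta-\beta J_\theta(\theta'-\theta)\|\le C\big(\beta\|\theta'-\theta\|_M\big)^{3/2}.
\end{equation}
The second bound follows from the first by integration, using $\beta\ge1$.

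A function $u$ on $\I$ is identified with the vector $(u(\theta_{0,m}))_m$ when needed. Let $\hat\mu_0$
be the empirical measure of the initial neurons. The $M/2$ pairs are independent, so every function $G$
on $\I$ with values in a Hilbert space satisfies
\begin{equation}\label{eq:MC}
\E\Big\|\int G\,d(\hat\mu_0-\mu_0)\Big\|^2\le\frac2M\int\|G\|^2d\mu_0 .
\end{equation}

{\bf Infinite width.}
Call $X:\I\to\R^{d+2}$ \emph{regular} if $\|X-\id\|_\infty+\|D(X-\id)\|_\infty\le c_0$. Let
$\Psi_\pm(\omega)\in\Sp$ be the direction of the $w$-component of $X(\pm1,\omega)$. We fix
$c_0\le\frac18$ so small that for regular $X$ both $\Psi_\pm$ are diffeomorphisms of $\Sp$ with Jacobian
determinant $\Jac\Psi_\pm\in[\frac12,2]$. Regular maps form a convex set.

Homogeneity gives $\nabla\phi(a,w)=\Upsilon(a,w)\nabla\phi(1,\bar w)$ with
$\Upsilon(a,w)=\operatorname{diag}(|w|^k,\,a|w|^{k-1}I)$. Hence
\begin{equation}\label{eq:v}
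v_t(a,w)=\Upsilon(a,w)\,(Ae_t)(\bar w),\qquad \Upsilon^2=I\ \text{ on }\I .
\end{equation}
For regular $X$ put $J_Xu=\int\nabla\phi(X)\cdot u\,d\mu_0$. Changing variables yields
\begin{equation}\label{eq:range}
J_X=A^*\cR_X,\qquad
\cR_Xu=\frac12\sum_\pm\frac{(\Upsilon(X)u)(\pm1,\cdot)}{\Jac\Psi_\pm}\circ\Psi_\pm^{-1}.
\end{equation}
In particular $\|Q_NJ_X\|\le CN^{-\nu}$ for $N\ge1$.

\section{Error Bounds}

\subsection{Bounding I}

\begin{proposition}\label{prop:MF}
For $\beta\ge\beta_0$ all $X_t$ are regular, and
\begin{enumerate}
\item[(a)] $\|e_t\|\le C(1+t)^{-r}$;
\item[(b)] $\sum_{t\ge0}\|v_t\|_{C^{k+1}(\Omega)}\le C$ and $\sum_{t\ge0}\|X_{t+1}-X_t\|_{C^{k+1}}\le C/\beta$;
\item[(c)] there are functions $F_t$ with $\sum_{t\ge0}\|F_t\|\le C/\beta$ and
\begin{equation}\label{eq:rec}
e_{t+1}=e_t-\alpha A^*(Ae_t+F_t),\qquad e_0=-g_\rho .
\end{equation}
\end{enumerate}
\end{proposition}

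The proof uses norms adapted to a frequency $N\ge1$, whose properties are collected in Lemma
\ref{lem:norms}:
\[ \|f\|_{i,N}=\|f\|+N^{-i}\|f\|_{H^i},\qquad |f|_{i,N}=\sum_{l=0}^iN^{-l}\|f\|_{C^l}. \]
Let $p=s-\nu$ and $j=\lfloor p\rfloor+1$. Since $r>3/2$, we have $p>2\nu>k+1+d/2$. In particular
$2\nu>2+d/2$, so we can fix a real number $i_*$ with
\[ j+1+d/2<i_*<p+2\nu=s+\nu . \]
Finally put
\[ \Lambda_t=(1+t)^{1/(2\nu)},\qquad \gamma_t=\Lambda_t|Ae_t|_{j+1,\Lambda_t},\qquad
[Y]_N=\|Y\|_\infty+|DY|_{j,N}. \]

\begin{lemma}\label{lem:step}
There is $\eta_0>0$ with the following property. If $\eta:=\beta^{-1}\sum_{u\le t}\gamma_u\le\eta_0$,
then for all $u\le t$ the map $X_{u+1}$ is regular, $[X_{u+1}-X_u]_{\Lambda_u}\le C\gamma_u/\beta$, and
\eqref{eq:rec} holds at time $u$ with
\[ \|F_u\|_{i,\Lambda_u}\le C\eta\,\|Ae_u\|_{i,\Lambda_u},\qquad i\in\{0,j\}. \]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:step}]
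By \eqref{eq:v}, $\|v_u\|_\infty+|Dv_u|_{j,\Lambda_u}\le C\gamma_u$ on $\Omega$. If
$[X_u-\id]_{\Lambda_u}\le c_0$, the chain rule and Lemma \ref{lem:norms} therefore give
$[X_{u+1}-X_u]_{\Lambda_u}\le C\gamma_u/\beta$. Since $[\,\cdot\,]_N$ decreases in $N$, induction on $u$
shows that $[X_{u+1}-\id]_{\Lambda_u}\le C\eta\le c_0$. The same bound holds for
$X^\tau=(1-\tau)X_u+\tau X_{u+1}$, $\tau\in[0,1]$.

By \eqref{eq:MF} and \eqref{eq:range},
$e_{u+1}-e_u=-\alpha A^*\int_0^1\cR_{X^\tau}[v_u(X_u)]\,d\tau$. Moreover
\[ v_u(X_u)=v_u(X^\tau)+G^\tau v_u(X_u),\qquad G^\tau=\frac\alpha\beta\int_0^\tau Dv_u(X^{\tau'})\,d\tau', \]
and by \eqref{eq:v}
\[ \cR_{X^\tau}[v_u(X^\tau)]=(I+\tilde G^\tau)Ae_u,\qquad
\tilde G^\tau=\frac12\sum_\pm\Big(\frac{\Upsilon(X^\tau(\pm1,\cdot))^2}{\Jac\Psi^\tau_\pm}-I\Big)\circ(\Psi_\pm^\tau)^{-1}. \]
So \eqref{eq:rec} holds with
\[ F_u=\int_0^1\Big(\tilde G^\tau Ae_u+\cR_{X^\tau}\big[G^\tau v_u(X_u)\big]\Big)d\tau . \]
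We have $|G^\tau|_{j,\Lambda_u}\le C\gamma_u/\beta\le C\eta$. The bracket in $\tilde G^\tau$ is a smooth
function of $\omega$, $X^\tau-\id$ and $D(X^\tau-\id)$ that vanishes when the last two do. Hence
$|\tilde G^\tau|_{j,\Lambda_u}\le C\eta$ as well. The product and composition rules of Lemma
\ref{lem:norms} now give the bound on $F_u$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:MF}]
By the source condition there is a constant $K_0$ with $\|Q_Ne_0\|\le\frac12K_0N^{-s}$ for $N\ge1$. We
show by induction on $t$ that
\begin{align}
\|Q_Ne_u\|&\le K_0N^{-s} &&(u\le t,\ N\ge1),\label{eq:tail}\\
\|e_{u+1}\|^2&\le\|e_u\|^2-\tfrac\alpha2\|Ae_u\|^2 &&(u<t).\label{eq:diss}
\end{align}
This is true for $t=0$. Assume it for some $t$. The constants below do not depend on $t$.

{\bf Step I: Decay of the residual.}
Since $e_u\in\cV$, \eqref{eq:tail} gives
\[ \tfrac\alpha2\|Ae_u\|^2\ge cN^{-2\nu}\|P_Ne_u\|^2\ge cN^{-2\nu}\big(\|e_u\|^2-K_0^2N^{-2s}\big). \]
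Choose $N$ by $cN^{-2\nu}=4r/(u+u_0)$, where the constant $u_0\ge4r$ is large enough to ensure $N\ge1$.
Then \eqref{eq:diss} yields
\[ \|e_{u+1}\|^2\le\Big(1-\frac{4r}{u+u_0}\Big)\|e_u\|^2+C(u+u_0)^{-2r-1}. \]
Using $(1-2r/x)x^{-2r}\le(x+1)^{-2r}$, we get inductively $\|e_u\|^2\le C(u+u_0)^{-2r}$. That is,
$\|e_u\|\le C\Lambda_u^{-s}$ for $u\le t$.

{\bf Step II: Summability of the velocity.}
We have $0<i_*-\nu<s$. Use Step I below frequency $\Lambda_u$ and \eqref{eq:tail} on the dyadic
frequency blocks above it. This gives
\[ \|Ae_u\|_{H^{i_*}}\le C\|e_u\|_{H^{i_*-\nu}}\le C\Lambda_u^{i_*-\nu-s},
\qquad\text{so}\qquad \|Ae_u\|_{i_*,\Lambda_u}\le\|Ae_u\|+C\Lambda_u^{-s-\nu}. \]
For $l\ge0$ let $I_l=\{u\le t:2^l\le1+u<2^{l+1}\}$ and $L_l=2^{l/(2\nu)}$. Then $|I_l|\le L_l^{2\nu}$,
and $\Lambda_u\simeq L_l$ on $I_l$. Summing \eqref{eq:diss} over $I_l$, and using
$\|Ae_t\|\le\kappa\|e_t\|$ if $t\in I_l$, we find $\sum_{u\in I_l}\|Ae_u\|^2\le CL_l^{-2s}$. By
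Cauchy--Schwarz,
\begin{equation}\label{eq:block}
\sum_{u\in I_l}\|Ae_u\|_{i_*,\Lambda_u}\le CL_l^{\nu-s}=CL_l^{-p}.
\end{equation}
Lemma \ref{lem:norms}(a) now gives
\begin{equation}\label{eq:gamma}
\sum_{u\le t}\Lambda_u^k\gamma_u\le C\sum_{l\ge0}L_l^{k+1+d/2-p}\le C .
\end{equation}

{\bf Step III: Closing the induction.}
By \eqref{eq:gamma}, Lemma \ref{lem:step} applies with $\eta\le C/\beta$ once $\beta_0$ is large. We may
also assume $\|F_t\|\le\frac12\|Ae_t\|$. Since $\alpha\|A\|^2\le1$, \eqref{eq:rec} implies
\[ \|e_{t+1}\|^2\le\|e_t\|^2-\alpha\|Ae_t\|^2+\alpha\|F_t\|^2, \]
which gives \eqref{eq:diss} for $u=t$. Next, the smoothing property of $A^*$ gives
\[ \|Q_NA^*F_u\|\le CN^{-\nu}\min\{1,(\Lambda_u/N)^j\}\,\|F_u\|_{j,\Lambda_u}. \]
The operator $I-\alpha\cL$ is a contraction commuting with $Q_N$. By \eqref{eq:block} and $0<p<j$,
\[ \|Q_Ne_{t+1}\|\le\|Q_Ne_0\|+\frac C\beta N^{-\nu}\sum_{l\ge0}L_l^{-p}\min\{1,(L_l/N)^j\}
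\le\Big(\frac{K_0}2+\frac C\beta\Big)N^{-s}. \]
For large $\beta_0$ this is \eqref{eq:tail} at time $t+1$.

Claim (a) is Step I. Claim (b) follows from \eqref{eq:gamma}, Lemma \ref{lem:step} and
$\|Y\|_{C^{k+1}}\le CN^k[Y]_N$. Claim (c) follows from Lemma \ref{lem:step} and \eqref{eq:block}.
\end{proof}

From now on $\beta\ge\beta_0$. In particular every $\theta_t^\circ$ is admissible.

\subsection{Bounding II}

We have $\xi_t=\beta\int\phi(X_t)\,d(\hat\mu_0-\mu_0)\in\cV$. Symmetry gives $\xi_0=0$. With
$X^\tau=(1-\tau)X_t+\tau X_{t+1}$,
\[ \xi_{t+1}-\xi_t=-\alpha\int_0^1\!\!\int\nabla\phi(X^\tau)\cdot v_t(X_t)\,d(\hat\mu_0-\mu_0)\,d\tau . \]
By \eqref{eq:MC} and Proposition \ref{prop:MF}(b), every deterministic bounded operator $O$ on $\cV$
satisfies
\begin{equation}\label{eq:incr}
\sum_{t\ge0}\big(\E\|O(\xi_{t+1}-\xi_t)\|^2\big)^{1/2}\le\frac C{\sqrt M}\sup_{\vartheta\in\Omega}\|O\nabla\phi(\vartheta)\| .
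\end{equation}
In particular $\E\|\xi_t\|^2\le C/M$.

\begin{proposition}[Corrector]\label{prop:corr}
With probability at least $1-\delta$ there are $z_0,\dots,z_T\in\Theta$ with
\[ \|z_0\|_M+\sum_{t<T}\|z_{t+1}-z_t\|_M\le C_\delta\sqrt{TW},\qquad
\sum_{t<T}\|\xi_t+J_tz_t\|^2\le C_\delta\,TW . \]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:corr}]
Let $\cP$ be the space of $\R^{d+2}$-valued polynomials on $\Sp$ of degree at most $\Lambda+1$, with the
$L^2$-norm. Bernstein's inequalities state that for $\zeta\in\cP$
\begin{equation}\label{eq:bern}
\|D\zeta\|\le C\Lambda\|\zeta\|,\qquad \|\zeta\|_\infty+\Lambda^{-1}\|D\zeta\|_\infty\le C\Lambda^{d/2}\|\zeta\| .
\end{equation}
For a linear map $B:\cP\to C(\I;\R^{d+2})$ put
\[ \|B\|_*=\sup_{\|\zeta\|=1}\big(\|B\zeta\|_{L^2(\mu_0)}+\Lambda^{-d/2}\|B\zeta\|_\infty\big). \]
We take $z_t=B_t\zeta_t$, with deterministic maps $B_t$ and random $\zeta_t\in\cP$ such that
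\begin{align}
\|B_0\|_*+\sum_{t<T}\|B_{t+1}-B_t\|_*&\le C,\label{eq:c1}\\
\E\Big[\|\zeta_0\|+\sum_{t<T}\|\zeta_{t+1}-\zeta_t\|\Big]&\le C\sqrt{TW},\label{eq:c2}\\
\E\|\xi_t+J_{X_t}B_t\zeta_t\|^2&\le CW .\label{eq:c3}
\end{align}

{\bf Step I: Construction for $\beta\le\Lambda$.}
Here $W=\beta^2\Lambda^{-2k-1}/M$ and $TW=\beta^2\Lambda^{d-2}/M$. Let $(Y_i)$ be an orthonormal basis
of spherical harmonics of degrees $1\le\ell_i\le\Lambda$. Put
\[ \chi_i=\frac2M\sum_{m\le M/2}Y_i(\omega_m),\qquad \psi=-\sum_i\frac{\chi_iY_i}{\ell_i(\ell_i+d-1)},
\qquad\text{so that}\quad\Delta_\Sp\psi=\sum_i\chi_iY_i . \]
Let $\zeta_t=(0,\beta\nabla_\Sp\psi)\in\cP$ for all $t$. Let $B_t\zeta$ be $DX_t$ applied to the
tangential part of the $w$-component of $\zeta$. Then \eqref{eq:c1} follows from Proposition
\ref{prop:MF}(b) and \eqref{eq:bern}. Since $\E\chi_i^2=2/M$ and $d\ge3$,
\[ \E\|\zeta_0\|^2\le\frac{C\beta^2}M\sum_{1\le\ell\le\Lambda}\ell^{d-3}\le C\,TW, \]
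which gives \eqref{eq:c2}.

The map $G_t=\phi\circ X_t:\I\to L^2$ is continuously differentiable. Write $\tilde P,\tilde Q$ for
$P_\Lambda,Q_\Lambda$ acting on its variable $\omega$. Integration by parts gives
\[ J_{X_t}B_t\zeta_t=\beta\int DG_t\,\nabla_\Sp\psi\,d\mu_0=-\beta\sum_i\chi_i\int G_tY_i\,d\mu_0
=-\beta\int\tilde PG_t\,d(\hat\mu_0-\mu_0). \]
Hence $\xi_t+J_{X_t}B_t\zeta_t=\beta\int\tilde QG_t\,d(\hat\mu_0-\mu_0)$. Now split
$G_t=Q_\Lambda G_t+P_\Lambda G_t$ in the input variable $x$. By Lemma \ref{lem:neuron}(b), the first part
has norm at most $C\Lambda^{-k-1/2}$ at every point of $\I$. By the same lemma and Proposition
\ref{prop:MF}(b), the second part has norm at most $C\Lambda^{1/2}$ in $C^{k+1}(\I;L^2)$. Its image under
$\tilde Q$ therefore has norm at most $C\Lambda^{-k-1}\Lambda^{1/2}$ in $L^2(\mu_0;L^2)$. Thus
$\int\|\tilde QG_t\|^2d\mu_0\le C\Lambda^{-2k-1}$, and \eqref{eq:MC} gives \eqref{eq:c3}.

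{\bf Step II: Construction for $\beta>\Lambda$.}
Here $W=\Lambda^{1-2k}/M$ and $TW=\Lambda^d/M$. For regular $X$ define
\[ (B^X\zeta)(\pm1,\cdot)=\Jac\Psi_\pm\cdot\Upsilon(X(\pm1,\cdot))^{-1}\,\zeta\circ\Psi_\pm . \]
Set $B_t=B^{X_t}$ and $\zeta_t=-A\cL^{-1}P_\Lambda\xi_t\in\cP$, with the inverse taken on $\cV$. Along the
segment from $X_t$ to $X_{t+1}$ we have, pointwise,
\[ |\partial_\tau B^{X^\tau}\zeta|\le C\|X_{t+1}-X_t\|_{C^1}\,(|\zeta|+|D\zeta|)\circ\Psi^\tau_\pm . \]
By \eqref{eq:bern} and a change of variables, $\|B_{t+1}-B_t\|_*\le C\Lambda\|X_{t+1}-X_t\|_{C^1}$. The
sum over $t$ is at most $C\Lambda/\beta\le C$, which gives \eqref{eq:c1}.

Next, $\zeta_0=0$ and $\|\zeta_{t+1}-\zeta_t\|=\|\cL^{-1/2}P_\Lambda(\xi_{t+1}-\xi_t)\|$. So
\eqref{eq:c2} follows from \eqref{eq:incr} and Lemma \ref{lem:neuron}(b). Finally \eqref{eq:range} gives
$J_{X_t}B_t\zeta_t=A^*\zeta_t=-P_\Lambda\xi_t$. Hence \eqref{eq:c3} follows from \eqref{eq:incr} with
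$O=Q_\Lambda$ and the same lemma.

{\bf Step III: Passing to finite width.}
Since $\zeta_t$ depends on the neurons, we need bounds that are uniform over $\cP$. Let $B$ be
deterministic with $\|B\|_*\le1$, and let $(\pi_i)$ be an orthonormal basis of $\cP$. Then
$\sum_i|B\pi_i|^2\le(d+2)\Lambda^d$ pointwise. Consider the Gram matrices of $(B\pi_i)$ under
$\hat\mu_0$ and under $\mu_0$. The latter has operator norm at most one. By \eqref{eq:MC} and
\eqref{eq:sizes}, their expected squared Frobenius distance is at most $C\Lambda^{2d}/M\le C$. Hence
\[ \E\sup_{\|\zeta\|=1}\|B\zeta\|_M\le C . \]
Again by \eqref{eq:MC} and \eqref{eq:sizes},
\[ \E\sup_{\|\zeta\|=1}\|(J_t-J_{X_t})B\zeta\|^2\le\sum_i\E\|(J_t-J_{X_t})B\pi_i\|^2\le\frac{C\Lambda^d}M\le\frac CT . \]
Together with \eqref{eq:c1}, these bounds show that both
\[ \sup_{\|\zeta\|=1}\|B_0\zeta\|_M+\sum_{t<T}\sup_{\|\zeta\|=1}\|(B_{t+1}-B_t)\zeta\|_M
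\qquad\text{and}\qquad\sum_{t<T}\sup_{\|\zeta\|=1}\|(J_t-J_{X_t})B_t\zeta\|^2 \]
have expectation at most $C$. Apply Markov's inequality to these two quantities, to \eqref{eq:c2}, and to
the sum of \eqref{eq:c3} over $t<T$. The claims then follow from
\[ z_{t+1}-z_t=(B_{t+1}-B_t)\zeta_t+B_{t+1}(\zeta_{t+1}-\zeta_t),\qquad
\xi_t+J_tz_t=(\xi_t+J_{X_t}z_t)+(J_t-J_{X_t})B_t\zeta_t . \qedhere \]
\end{proof}

\subsection{Bounding III}

Write $\Pb_n$ and $\Pb$ for the empirical and population means over $(x,y)$, and let
$\tilde y=y-g_\rho(x)$. Let $Z$ be the random polynomial with
$\langle Z,f\rangle=\Pb_n[\tilde y\,P_\Lambda f]$ for all $f\in L^2$. It is the low-frequency part of the
label noise. Then \eqref{eq:GD} becomes
\begin{equation}\label{eq:GD2}
\beta(\theta_{t+1}-\theta_t)=-\alpha\big(J_{\theta_t}^*h_t+\err(\theta_t)\big),\qquad h_t=g_{\theta_t}-g_\rho-Z,
\end{equation}
where
\[ \err(\theta)_m=(\Pb_n-\Pb)\big[(g_\theta-g_\rho)\nabla\phi(\theta_m)\big]-\mathsf n(\theta_m),\qquad
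\mathsf n(\vartheta)=\Pb_n[\tilde y\,\nabla\phi(\vartheta)]-\int Z\,\nabla\phi(\vartheta)\,d\mu . \]

\begin{lemma}\label{lem:data}
With probability at least $1-\delta$ we have $\|Z\|^2\le C_\delta V$, and there are numbers $\varpi_t$
with $\sum_{t<T}\varpi_t^2\le C_\delta V$ such that the following holds. For all $t<T$ and all admissible
$\theta$ with $\beta\|\theta-\theta_t^\circ\|_M\le1/T$,
\[ \|\err(\theta)\|_M\le\varpi_t,\qquad\max_m|\err(\theta)_m|\le C_\delta\sqrt V . \]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:data}]
Expanding $Z$ in spherical harmonics gives $\E\|Z\|^2\le CV$. With suprema over
$\vartheta,\vartheta'\in\Omega$, define
\begin{align*}
S_1&=\sup\big|(\Pb_n-\Pb)[\nabla\phi(\vartheta)\otimes\nabla\phi(\vartheta')]\big|, &
S_{2,t}&=\sup\big|(\Pb_n-\Pb)[(e_t+\xi_t)\nabla\phi(\vartheta)]\big|,\\
S_3&=\sup_{|\vartheta-\vartheta'|\le1/T}\big|\Pb_n[\tilde y(\nabla\phi(\vartheta)-\nabla\phi(\vartheta'))]\big|, &
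S_4&=\sup\big|\Pb_n[\tilde y\,\nabla\phi(\vartheta)]\big| .
\end{align*}
The function $\xi_t$ is independent of the data. Proposition \ref{prop:max}(a) therefore gives
\[ \E S_1^2+\E S_4^2\le\frac Cn,\qquad
\sum_{t<T}\E S_{2,t}^2\le\frac Cn\sum_{t<T}\Big(\|e_t\|^2+\frac1M\Big)\le\frac Cn . \]
The functions in $S_3$ are centered and have second moment at most $C/T$, by Lemma \ref{lem:neuron}(a).
By Proposition \ref{prop:max}(b) and $n\ge T^3$,
\[ \E S_3\le C\sqrt{\log(eT)/(nT)}\le C\sqrt{V/T}. \]
Also $\mathsf n(\vartheta)=\Pb_n[\tilde y\,Q_\Lambda\nabla\phi(\vartheta)]$, and $\theta_t^\circ$ is
independent of the data. So Lemma \ref{lem:neuron}(b) gives
$\E\|\mathsf n(\theta_t^\circ)\|_M^2\le C\Lambda^{1-2k}/n=CV/T$, where $\mathsf n$ acts on each neuron.

Now let $\theta$ be as in the statement. Write
$g_\theta-g_\rho=(g_\theta-g_{\theta_t^\circ})+(e_t+\xi_t)$, and express the first bracket as the integral
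of its derivative along the segment from $\theta_t^\circ$ to $\theta$. This bounds the first term of
$\err(\theta)_m$ by $S_1/T+S_{2,t}$. Cutting the segment into pieces of length at most $1/T$ gives
\[ |\mathsf n(\theta_m)-\mathsf n(\theta^\circ_{t,m})|\le\big(1+T|\theta_m-\theta^\circ_{t,m}|\big)S_3
+C\|Z\|\,|\theta_m-\theta^\circ_{t,m}|^{1/2}. \]
We may thus take
\[ \varpi_t=S_1/T+S_{2,t}+\|\mathsf n(\theta_t^\circ)\|_M+2S_3+C\|Z\|/\sqrt T . \]
Moreover $|\err(\theta)_m|\le S_1+S_{2,t}+S_4+\kappa\|Z\|$. It remains to apply Markov's inequality to
$\|Z\|$, $S_1$, $S_3$, $S_4$, $\sum_tS_{2,t}^2$ and $\sum_t\|\mathsf n(\theta_t^\circ)\|_M^2$.
\end{proof}

\begin{proposition}[Stability]\label{prop:stab}
Put $U_t=\beta(\theta_t-\theta_t^\circ)$ and $f_t=h_t-e_t$. Let $\beta_0$ be large enough, and let
$\varsigma$ be small enough in terms of $\delta$. With probability at least $1-\delta$, the conclusions
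of Lemma \ref{lem:data} hold, $\theta_0,\dots,\theta_T$ are admissible, and
\[ \max_{t\le T}\|U_t\|_M\le C_\delta\sqrt T\eps\le\frac1T,\qquad\sum_{t<T}\|f_t\|^2\le C_\delta T\eps^2,
\qquad\max_{t\le T,\,m}|\theta_{t,m}-\theta_{0,m}|\le\frac C\beta . \]
\end{proposition}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
Work on the events of Proposition \ref{prop:corr} and Lemma \ref{lem:data}, each taken with $\delta/2$.
Let $K_1\ge1$ be a constant to be fixed, and assume $\varsigma\le K_1^{-3}$. Suppose that for some $t<T$
and all $u\le t$, the iterate $\theta_u$ is admissible and $\|U_u\|_M\le K_1\sqrt T\eps$. This holds for
$t=0$. It implies
\begin{equation}\label{eq:boot}
\|U_u\|_M\le1/T,\qquad\|U_u\|_M^3\le\eps^2 .
\end{equation}
Only \eqref{eq:boot} is used below, so the constants do not depend on $K_1$.

Let $E_u=U_u-z_u$. Since $J_\theta^*e_u=(v_u(\theta_m))_m$, subtracting \eqref{eq:MF} from
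\eqref{eq:GD2} gives
\[ E_{u+1}=E_u-\alpha J_{\theta_u}^*f_u+p_u,\qquad f_u=J_{\theta_u}E_u+q_u, \]
where
\begin{align*}
p_u&=-\alpha\,\err(\theta_u)-\alpha\big(v_u(\theta_u)-v_u(\theta_u^\circ)\big)-(z_{u+1}-z_u),\\
q_u&=\big(g_{\theta_u}-g_{\theta_u^\circ}-J_{\theta_u}U_u\big)+(\xi_u+J_uz_u)+(J_{\theta_u}-J_u)z_u-Z .
\end{align*}
By \eqref{eq:taylor}, \eqref{eq:boot} and $\|z_u\|_M\le C_\delta\sqrt T\eps$, the first and third terms
of $q_u$ have norm at most $C_\delta\eps$. Hence $\sum_{u\le t}\|q_u\|^2\le C_\delta T\eps^2$.

Let $E_*=\max_{u\le t+1}\|E_u\|_M$. By Cauchy--Schwarz, $\sum_{u<T}\varpi_u\le C_\delta\sqrt{TV}$. With
Proposition \ref{prop:MF}(b) and Proposition \ref{prop:corr}, this gives
\[ \sum_{u\le t}\|p_u\|_M\le C_\delta\sqrt T\eps+\frac C\beta E_*\le C_\delta\sqrt T\eps+\frac18E_* . \]
The last step holds for $\beta\ge\beta_0$, with $\beta_0$ independent of $\delta$.

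Since $\alpha\kappa^2\le1$,
\[ \|E_u-\alpha J_{\theta_u}^*f_u\|_M^2\le\|E_u\|_M^2-2\alpha\langle f_u,f_u-q_u\rangle+\alpha\|f_u\|^2
\le\|E_u\|_M^2-\frac\alpha2\|f_u\|^2+2\alpha\|q_u\|^2 . \]
The left side equals $\|E_{u+1}-p_u\|_M^2$, which is at least $\|E_{u+1}\|_M^2-2E_*\|p_u\|_M$. Summing
and using $E_0=-z_0$, we get for every $t'\le t+1$
\[ \|E_{t'}\|_M^2+\frac\alpha2\sum_{u<t'}\|f_u\|^2\le C_\delta T\eps^2+C_\delta\sqrt T\eps\,E_*+\frac14E_*^2 . \]
Therefore $E_*\le C_\delta\sqrt T\eps$ and $\sum_{u\le t}\|f_u\|^2\le C_\delta T\eps^2$. In particular
$\|U_{t+1}\|_M\le C_\delta\sqrt T\eps$, and we fix $K_1$ at least as large as this constant. Finally, by
\eqref{eq:GD2},
\[ \beta|\theta_{t+1,m}-\theta_{0,m}|\le\alpha\sum_{u\le t}\big(\kappa\|e_u\|+\kappa\|f_u\|+C_\delta\sqrt V\big)
\le C+C_\delta T\eps\le C+1 \]
for small $\varsigma$. So $\theta_{t+1}$ is admissible when $\beta_0$ is large, and the induction is
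complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
On the event of Proposition \ref{prop:stab}, we pass from the average over time to the last iterate.
Let $t<T$ and $\Delta=\beta(\theta_{t+1}-\theta_t)$. Then $\|h_{t+1}-h_t\|\le\kappa\|\Delta\|_M$. By
\eqref{eq:taylor}, \eqref{eq:GD2} and Young's inequality,
\begin{align*}
\|h_{t+1}\|^2-\|h_t\|^2&\le2\langle J_{\theta_t}^*h_t,\Delta\rangle_M+C\|h_t\|\|\Delta\|_M^{3/2}+\kappa^2\|\Delta\|_M^2\\
&\le-\alpha^{-1}\|\Delta\|_M^2+2\varpi_t\|\Delta\|_M+C\|h_t\|\|\Delta\|_M^{3/2}
\ \le\ C\varpi_t^2+C\|h_t\|^4 .
\end{align*}
Thus $\|h_{t+1}\|^2\le(1+C\|h_t\|^2)\|h_t\|^2+C\varpi_t^2$. Since $h_t=e_t+f_t$, we have
$\sum_{t<T}\|h_t\|^2\le C_\delta$. Iterating gives $\|h_T\|^2\le C_\delta(\|h_t\|^2+V)$ for every $t<T$.
Averaging over $\lfloor T/2\rfloor\le t<T$ yields $\|h_T\|^2\le C_\delta(T^{-2r}+\eps^2)$. The theorem
follows from $g_{\theta_T}-g_\rho=h_T+Z$.
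\end{proof}

\section{Displacement of the Weights and Lower Bounds}

In this section $g_\rho$ is non-constant, constants may depend on it, and $\Psi_\pm$ are the direction
maps of $X_T$.

\subsection{The Weights Do Move}

\begin{lemma}\label{lem:sep}
There is $\beta_1$ such that for all $\beta\ge\beta_1$ and $T\ge1$, each of the functions
$\beta(\Psi_+-\id)$, $\beta(\Psi_--\id)$ and $\beta(\Psi_+-\Psi_-)$ has supremum norm at most $C$ and
$L^2$-norm at least $c$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
The upper bounds follow from Proposition \ref{prop:MF}(b). The same statement gives, uniformly on $\I$,
\[ \beta(X_T-\id)=-\alpha\sum_{t<T}v_t(X_t)=-\alpha\sum_{t<T}v_t+O(1/\beta). \]
Put $f=-\alpha\sum_{t<T}e_t$. By \eqref{eq:A} and \eqref{eq:v},
\[ \beta(\Psi_\pm-\id)=\pm\nabla_\Sp Sf+O(1/\beta). \]
Summing \eqref{eq:rec}, and then solving it, we find in $L^2$
\[ \cL f=e_T-e_0+O(1/\beta)=\big(I-(I-\alpha\cL)^T\big)g_\rho+O(1/\beta). \]
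Fix a degree $\ell\ge1$ in which $g_\rho$ has a component $g_\ell\ne0$. Then $\lambda_\ell>0$, and the
component $f_\ell$ of $f$ satisfies $\lambda_\ell\|f_\ell\|\ge\alpha\lambda_\ell\|g_\ell\|-C/\beta$.
Since $\|\nabla_\Sp Sf\|\ge|\hat\sigma_\ell|\|f_\ell\|$, the lower bounds hold for large $\beta_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:move}]
The upper bound is part of Proposition \ref{prop:stab}. By Lemma \ref{lem:sep} and Chebyshev's
inequality, the lower bound holds for $\theta_T^\circ$ with probability at least
$1-C/M\ge1-C\varsigma^2$. It carries over to $\theta_T$ for small $\varsigma$, because the direction is
Lipschitz on $\Omega$ and $\beta\|\theta_T-\theta_T^\circ\|_M\le C_\delta\varsigma$.
\end{proof}

\subsection{The Width Term Cannot Be Removed}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $N=K\Lambda$, where $K\ge1$ is fixed at the end. The constants below do not depend on $K$. Put
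\[ \Gamma(\omega)=\frac\beta2\sum_\pm Q_N\phi(X_T(\pm1,\omega)),\qquad
\mathsf w=\min\Big\{1,\frac{\beta^2}{N^2}\Big\}N^{1-2k}. \]
Note that $\mathsf w/M\ge K^{-2k-1}W$.

{\bf Step I: Upper bounds for one pair.} We claim that for all $f\in L^2$
\begin{equation}\label{eq:pair}
\sup_\omega\|\Gamma(\omega)\|^2\le C\mathsf w,\qquad\int\langle\Gamma,f\rangle^2d\mu\le C\mathsf wN^{-d}\|f\|^2 .
\end{equation}
Lemma \ref{lem:neuron}(b) bounds the first quantity by $C\beta^2N^{-2k-1}$. A change of variables bounds
the second by $C\beta^2\|SQ_Nf\|^2\le C\beta^2N^{-2\nu-2}\|f\|^2$. This proves \eqref{eq:pair} for
$\beta\le N$. The two neurons of a pair cancel at initialization, so we also have
\[ \Gamma=\frac12\sum_\pm\int_0^1\Big(Q_N\nabla\phi\big(\id+\tau(X_T-\id)\big)\cdot\beta(X_T-\id)\Big)(\pm1,\cdot)\,d\tau . \]
Here $\beta|X_T-\id|\le C$. The same two arguments now give the bounds $CN^{1-2k}$ and
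$C\|AQ_Nf\|^2\le CN^{-2\nu}\|f\|^2$. This proves \eqref{eq:pair} for $\beta>N$.

{\bf Step II: A lower bound for one pair.}
Let $\varphi(\omega)\le\pi/4$ be the angle between $\Psi_+(\omega)$ and $\Psi_-(\omega)$. Let
$m_\pm\ge c$ be the values of $|a||w|^k$ at $X_T(\pm1,\omega)$. By the addition formula and Lemma
\ref{lem:geg},
\[ \|\Gamma(\omega)\|^2=\frac{\beta^2}4\sum_{\ell>N}\hat\sigma_\ell^2d_\ell
\Big((m_+-m_-)^2+2m_+m_-\big(1-\mathsf G_\ell(\cos\varphi)\big)\Big)
\ge c\beta^2N^{-2k-1}\min\{1,N^2\varphi^2\}. \]
The right side is at least $c\,\mathsf w\min\{1,\beta^2\varphi^2\}$. Lemma \ref{lem:sep} therefore gives
$\int\|\Gamma\|^2d\mu\ge c\,\mathsf w$.

{\bf Step III: Concentration.}
The function $Q_N\xi_T$ is the mean of $M/2$ independent copies of $\Gamma_0=\Gamma-\int\Gamma\,d\mu$.
Let $\Sigma$ be the covariance operator of $\Gamma$. By \eqref{eq:pair}, both $\|\Sigma\|$ and
$\|\int\Gamma\,d\mu\|^2$ are at most $C\mathsf wN^{-d}$. For large $K$ we thus have
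$\tr\Sigma\simeq\mathsf w$. Consequently $\E\|Q_N\xi_T\|^2\simeq\mathsf w/M$, and
\[ \operatorname{Var}\|Q_N\xi_T\|^2\le\frac{8\,\E\|\Gamma_0\|^4}{M^3}+\frac{8\tr\Sigma^2}{M^2}
\le\frac{C\mathsf w^2}{M^2}\big(M^{-1}+N^{-d}\big). \]
Let $f$ be a deterministic unit vector of which $Q_Ne_T$ is a multiple. Then
$\E\langle Q_N\xi_T,f\rangle^2\le C\mathsf wN^{-d}/M$. By the inequalities of Chebyshev and Markov, with
probability at least $1-C(M^{-1}+K^{-d})$,
\begin{equation}\label{eq:noise}
\|Q_N(\xi_T+e_T)\|^2\ge\|Q_N\xi_T\|^2-\langle Q_N\xi_T,f\rangle^2\ge\frac{c\,\mathsf w}M\ge cK^{-2k-1}W .
\end{equation}

{\bf Step IV: The effect of training.}
Apply \eqref{eq:MC} in the space of Hilbert--Schmidt operators. With probability at least $1-\delta/3$,
we get $\|J_TJ_T^*-J_{X_T}J_{X_T}^*\|\le C_\delta M^{-1/2}$. By \eqref{eq:range} and \eqref{eq:sizes},
\[ \|Q_NJ_T\|^2\le CN^{-2\nu}+C_\delta M^{-1/2}\le C_\delta(K^{-2\nu}+\varsigma)/T . \]
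Take Proposition \ref{prop:stab} with $\delta/3$. Together with \eqref{eq:taylor} it yields
\[ \|Q_N(g_{\theta_T}-g_{\theta_T^\circ})\|\le\|Q_NJ_T\|\|U_T\|_M+C\|U_T\|_M^{3/2}
\le C_\delta\big(K^{-\nu}+\sqrt\varsigma\big)\eps . \]
We have $\eps^2\le2W$ and $g_{\theta_T^\circ}-g_\rho=\xi_T+e_T$. So \eqref{eq:noise} gives
\[ \|g_{\theta_T}-g_\rho\|\ge\Big(cK^{-k-1/2}-C_\delta K^{-\nu}-C_\delta\sqrt\varsigma\Big)\sqrt W . \]
Recall that $\nu\ge k+1$ and $M\ge\varsigma^{-2}$. First choose $K$ large, and then $c_\delta$ in
\eqref{eq:small} small. This makes the bracket at least $\frac c2K^{-k-1/2}$ and the failure probability
in Step III at most $\delta/3$.
\end{proof}

\subsection{The Width Threshold}

Very small widths violate \eqref{eq:small}. They are excluded by the classical bump function argument
for cubature formulas, see \cite{Hes06}.

\begin{lemma}\label{lem:approx}
If $g_\rho$ is not a polynomial of degree at most $k$, then $\|g_\theta-g_\rho\|\ge cM^{-(\nu+1)/d}$ for
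all $M$, $\beta$ and $\theta\in\Theta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:approx}]
The part of $g_\rho$ with parity $(-1)^{k+1}$ is nonzero. It equals $S\varrho$ for some
$\varrho\in H^{s-\nu-1}\subset C(\Sp)$ of the same parity. Fix a cap, disjoint from its antipode, on which
$|\varrho|\ge c$. It contains $4M$ disjoint caps of radius $\simeq M^{-1/d}$. At least $2M$ of them
contain none of the points $\pm\bar w_m$. Place a rescaled nonnegative smooth bump of height one on each
of these, and extend the sum to a function $\psi$ of parity $(-1)^{k+1}$. Then
$|\langle\psi,\varrho\rangle|\ge c$ and $\|\psi\|_{H^{\nu+1}}\le CM^{(\nu+1)/d}$. By \eqref{eq:sigma},
$\psi=Sf$ for some $f$ of that parity with $\|f\|\le CM^{(\nu+1)/d}$. Now
\[ \langle f,g_\theta\rangle=\frac\beta M\sum_{m:\,w_m\ne0}a_m|w_m|^k\psi(\bar w_m)=0,\qquad
\langle f,g_\rho\rangle=\langle\psi,\varrho\rangle , \]
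and Cauchy--Schwarz gives the claim.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:width}]
We have $V(T_n)\simeq T_n^{-2r}$ and $W(T_n)=V(T_n)M_n^*(\beta)/M$.

1. Here $T_n^3(V+W)\le CT_n^{3-2r}\to0$, so Theorem \ref{thm:upper} applies for large $n$.

2. Since $t_n=O(T_n)$, we have $V(t_n)=O(T_n^{-2r})$ and $t_n^3V(t_n)\to0$. Also $W(t_n)\ge cW(T_n)$, so
$T_n^{2r}W(t_n)\to\infty$. Fix $\delta$ and let $n$ be large. If \eqref{eq:small} holds at $T=t_n$, then
Theorem \ref{thm:lower} bounds the squared error below by $c'_\delta W(t_n)$ with probability at least
$1-\delta$. If \eqref{eq:small} fails, then $W\le1/M$ implies $M_n\le C_\delta T_n^3$. Lemma
\ref{lem:approx} then bounds the error below by a constant times $T_n^{-3(\nu+1)/d}=T_n^{-r_1}$. This
proves the claim for $r>r_1$. Under the additional condition stated for $r\le r_1$,
\[ t_n^3W(t_n)\le CT_n^3W(T_n)\le CT_n^{3-2r}M_n^*(\beta_n)/M_n\to0, \]
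so only the first case occurs.
\end{proof}

\section{Technical Inequalities}

\subsection{Bounds for a Single Neuron}

\begin{lemma}\label{lem:neuron}
Let $\vartheta,\vartheta'\in\Omega$ and $N\ge1$.
\begin{enumerate}
\item[(a)] $\|\nabla\phi(\vartheta)-\nabla\phi(\vartheta')\|\le C|\vartheta-\vartheta'|^{1/2}$.
\item[(b)] For $0\le i\le k+1$,
\begin{align*}
\|Q_N\phi(\vartheta)\|&\le CN^{-k-1/2}, & \|Q_N\nabla\phi(\vartheta)\|&\le CN^{-k+1/2},\\
\|\nabla_\vartheta^iP_N\phi(\vartheta)\|&\le CN^{1/2}, & \|\cL^{-1/2}P_N\nabla\phi(\vartheta)\|&\le CN^{d/2}.
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:neuron}]
(a) For $k\ge2$ the gradient is Lipschitz in $\vartheta$, uniformly in $x$. For $k=1$ the Lipschitz bound
holds outside the set of $x$ on which $\langle w,x\rangle$ and $\langle w',x\rangle$ have different signs.
That set has measure at most $C|w-w'|$.

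(b) The component of $\phi(\vartheta)$ of degree $\ell$ is
$\phi_\ell=a|w|^k\hat\sigma_\ell\,\mathsf Z_\ell(\bar w,\cdot)$. Here $\mathsf Z_\ell$ is the reproducing
kernel of the harmonics of degree $\ell$, and $\|\mathsf Z_\ell(\bar w,\cdot)\|^2=d_\ell$. Derivatives in
$\bar w$ are smooth combinations of infinitesimal rotations, which have norm at most $\ell$ on this
space. By \eqref{eq:sigma}, $\|\nabla_\vartheta^i\phi_\ell\|^2\le C(1+\ell)^{2i-2k-2}$. Summing over
$\ell$ gives all four bounds. For the last one we use $2\nu-2k=d-1$.
\end{proof}

\begin{lemma}\label{lem:geg}
Let $\mathsf G_\ell$ be the Gegenbauer polynomial of $\Sp$, normalized by $\mathsf G_\ell(1)=1$. For
$0\le\varphi\le\pi/4$ we have $1-\mathsf G_\ell(\cos\varphi)\ge c\min\{1,\ell^2\varphi^2\}$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:geg}]
Let $\varphi>0$. Laplace's formula states that
$\mathsf G_\ell(\cos\varphi)=\E(\cos\varphi+\mathrm iu\sin\varphi)^\ell$, where $u$ has density
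proportional to $(1-u^2)^{(d-3)/2}$ on $[-1,1]$. The complex number in the bracket has modulus at most
one. Its argument is $\tau\varphi$, where $u=\tan(\tau\varphi)/\tan\varphi$. The density of $\tau$ is
bounded below on $[0,\frac12]$, uniformly in $\varphi$. Since $1-q\cos x\ge\frac12(1-\cos x)$ for
$q\in[0,1]$,
\[ 1-\mathsf G_\ell(\cos\varphi)\ge c\int_0^{1/2}\big(1-\cos(\ell\varphi\tau)\big)d\tau\ge c\min\{1,\ell^2\varphi^2\}. \qedhere \]
\end{proof}

\subsection{Frequency-Adapted Norms}

\begin{lemma}\label{lem:norms}
Let $i\ge0$ be an integer. The following hold with constants independent of $N\ge1$.
\begin{enumerate}
\item[(a)] $\|f\|_{i,N}\le C\|f\|_{i',N}$ for $i'\ge i$, and $|f|_{i,N}\le CN^{d/2}\|f\|_{i',N}$ for $i'>i+d/2$.
\item[(b)] $|fg|_{i,N}\le C|f|_{i,N}|g|_{i,N}$ and $\|fg\|_{i,N}\le C|f|_{i,N}\|g\|_{i,N}$.
\item[(c)] If $|D\Psi|_{i,N}\le C$, then $|f\circ\Psi|_{i,N}\le C|f|_{i,N}$. If moreover $\Psi$ is a
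diffeomorphism of $\Sp$ with $\Jac\Psi\in[\frac12,2]$, then $|D\Psi^{-1}|_{i,N}\le C$ and
$\|f\circ\Psi^{\pm1}\|_{i,N}\le C\|f\|_{i,N}$.
\item[(d)] Let $\Phi$ be a fixed smooth function with $\Phi(\cdot,0)=0$. If $|f|_{i,N}\le C$ and $f$
stays in a fixed convex compact part of its domain containing $0$, then $|\Phi(\cdot,f)|_{i,N}\le C|f|_{i,N}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:norms}]
The first claim in (a) is Sobolev interpolation. For the second, split $f$ into $P_Nf$ and dyadic blocks
above $N$. On a block $q$ of degree at most $L$, use $\|q\|_{C^l}\le CL^{l+d/2}\|q\|$. Claim (b) is the
Leibniz rule. In (c), the derivatives of $\Psi$ of order $1\le l\le i+1$ are $O(N^{l-1})$. So a derivative
of $f\circ\Psi$ of order $l$ is a sum of terms $(D^{l'}f)\circ\Psi\cdot O(N^{l-l'})$ with $l'\le l$. The
$L^2$-bound follows by a change of variables, and the bound for $\Psi^{-1}$ by induction from
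$D\Psi^{-1}=(D\Psi)^{-1}\circ\Psi^{-1}$. For (d), write $\Phi(\cdot,f)=\Phi_1(\cdot,f)f$ with $\Phi_1$
smooth, and use the chain rule and (b).
\end{proof}

\subsection{Maximal Inequalities}

A uniformly bounded class $\mathcal F$ is of \emph{VC type} if its covering numbers at radius $u\le1$ are
at most $(C/u)^C$ in $L^2$ of every finitely supported probability measure. The coordinates of
$\nabla\phi(\vartheta)$, $\vartheta\in\Omega$, form such a class, being products of a half-space indicator
and a bounded polynomial of bounded degree. The property is preserved by differences, products and
multiplication by a fixed bounded function. The next statement consists of
\cite[Theorem 2.14.1]{vdVW96}, applied with envelope $C|f_0|$, and \cite[Corollary 5.1]{CCK14}.

\begin{proposition}\label{prop:max}
Let $\mathcal F$ be uniformly bounded and of VC type.
\begin{enumerate}
\item[(a)] For every fixed $f_0$, we have $\E\sup_{f\in\mathcal F}|(\Pb_n-\Pb)[f_0f]|^2\le C\,\Pb[f_0^2]/n$.
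\item[(b)] If $\sup_{f\in\mathcal F}\Pb[f^2]\le Cu$ with $0<u\le1$, then
\[ \E\sup_{f\in\mathcal F}|(\Pb_n-\Pb)f|\le C\Big(\sqrt{\frac{u\log(e/u)}n}+\frac{\log(e/u)}n\Big). \]
\end{enumerate}
\end{proposition}

\end{document}
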